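# Three Skills Suffice: When Token-Level and Trajectory-Level Mixtures of LLM Skills Agree

Claude

*Autonomous unpublished manuscript*

## Abstract

UpSkill (Shah et al., 2026) splits a language model into $k$ skills and averages them in two ways. Its mutual information (MI) reward and KL penalty average the skills token by token, while its `pass@k` theory assumes that they average to the base model trajectory by trajectory. We ask whether useful skills can reproduce the base model in both senses at once. The answer changes between two and three skills. Two such skills reveal information through at most one token of any response. For every $k\ge3$, an explicit online rule gives skills that satisfy both conditions exactly and reach MI arbitrarily close to $\log k$, on any base model with enough randomness. A second rule approaches the optimal `pass@k` whenever single tokens have little influence on correctness. Without that hypothesis, the two conditions together can remove almost all of the gain. For arbitrary skills, we prove that the two mixtures are within total variation $I/\log\frac{k}{k-1}$ at every response length, where $I$ is the MI, and that this constant is sharp.

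## 1 Introduction

When a verifier is available, $k$ attempts at a problem are most useful if they complement one another. UpSkill [1] pursues this by conditioning a language model on a skill $z\in\{1,\dots,k\}$, rewarding responses that identify $z$, and sampling once from each skill.

The method involves two averages of the skills. The *trajectory mixture* draws one skill and keeps it for the whole response. The `pass@k` guarantee of [1] assumes that this mixture equals the base model. The *token mixture* averages the next-token distributions with equal weights at every position, and it is this mixture that appears in the reward and the KL penalty. The two generally differ, because a prefix carries evidence about the skill and the token mixture ignores it.

This raises a question of compatibility. Can skills *(i)* reproduce the base model token by token, so that they pay no penalty, *(ii)* reproduce it trajectory by trajectory, so that the theory's mixture assumption holds, and *(iii)* still be distinguishable and useful? The first two requirements seem to leave little room: they say that knowing the posterior over skills never helps to predict the next token.

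The key idea is that a skill whose posterior weight lies between those of two others can be balanced against them under both weightings at once. This move needs three skills. Our contributions are as follows:

- For $k\ge3$, we construct skills that satisfy both conditions and have MI at least $\log k-\varepsilon$. The construction needs an order-optimal amount of randomness from the base model (Theorem 1).
- For $k\ge3$, both conditions are compatible with nearly optimal `pass@k` on tasks where individual tokens have small influence (Theorem 2).
- For $k=2$, both conclusions fail. If two skills stay close to the base model at each token, we determine the least possible bias of the reward (Theorem 3).
- We bound the distance between the two mixtures sharply and independently of length (Theorem 4). We also show that requiring agreement after every prefilled response confines softmax skills to $k-1$ tokens (Theorem 5).
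- On a task that requires a long error-free derivation, either condition alone permits perfect `pass@k`, but the two together permit almost no gain. With a random preamble, the price falls to one skill (Theorem 6).

## 2 Background and Related Work

### 2.1 Multi-attempt evaluation and skills

Fix a prompt, a finite vocabulary and a response length $T$, padding shorter responses. The base model has next-token probabilities $p(y\mid h)$ at prefix $h$ and trajectory law $P_B$. Skill $z$ has next-token probabilities $\pi_z(y\mid h)$, defined at every prefix, and law $P_z$. For a verifier $Y(\tau)\in\{0,1\}$, put $a=P_B(Y=1)$ and $a_z=P_z(Y=1)$. Then
$$\text{pass@}k_B=1-(1-a)^k,\qquad \text{pass@}k_M=1-\prod_z(1-a_z).$$
We call $\text{pass@}k_M-\text{pass@}k_B$ the *gain*.

Shah et al. [1] bound the gain in terms of MI, assuming $\frac1k\sum_zP_z=P_B$ and a sensitivity condition. Other routes to complementary attempts include correlated sampling [2, 3] and training a population of policies on `pass@k` directly [4]. These works do not study the two mixtures jointly.

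### 2.2 Local and global mixtures

A mixture of whole policies acts at each step as a posterior-weighted average, a fact that goes back to Kuhn [5]. For language models, Fu et al. [6] observe that token averaging is equivalent to redrawing the model at each token. Chan et al. [7] document the mismatch between token-level and string-level ensembles, and sample the latter by sequential Monte Carlo. Gareev et al. [8] bound a similar mismatch for truncated decoding, with bounds that grow with length.

Watermarking makes the same distinction between single-token and single-sequence non-distortion [9]. One can obtain both by spending an independent key symbol on each position [10], but the number of keys then grows exponentially with the number of marked positions. Reusing key symbols can introduce bias [11]. Our construction marks arbitrarily many positions with three key values, for a single response.

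### 2.3 Martingales on the simplex

If posterior weights are read as market weights, our two mixtures become the buy-and-hold portfolio and the equally weighted rebalanced portfolio. Both dominate the geometric mean of the assets (see Cover [12]), and we use this in Theorem 4.

The closest precedent for our constructions is the work of Fernholz, Karatzas and Ruf [13], continued by Larsson and Ruf [14]. They study continuous martingales that move tangentially to level sets in the simplex, and they also find that two assets behave differently from three. Our posterior moves tangentially to level sets of $\prod_zw_z$, so the geometric idea is theirs. Their problem concerns arbitrage horizons. Ours requires exact identities on a prescribed discrete token distribution, a rate at which the skill is identified, and correlation with a verifier.

## 3 Building Skills That Average to the Base Model Twice

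### 3.1 Objective

Define
$$P_M=\frac1k\sum_zP_z,\qquad \bar\pi=\frac1k\sum_z\pi_z,\qquad \bar P(\tau)=\prod_t\bar\pi(y_t\mid y_{<t}).$$
Draw $z$ uniformly and $\tau\sim P_z$, and let $I$ be their mutual information in nats. The token-level reward and penalty defined in [1, §3.2–3.3] are
$$r_{\rm TMI}=\log\frac{P_z(\tau)}{\bar P(\tau)},\qquad \Delta_{\rm KL}=\log\frac{\bar P(\tau)}{P_B(\tau)}.$$
Write $R=\mathbb E\,r_{\rm TMI}$.

**Proposition 1.** We have $R=I+\mathrm{KL}(P_M\|\bar P)$ and $I\le R\le TI$. If $P_M\ll P_B$, then for all weights $\alpha,\beta\ge0$,
$$\mathbb E[\alpha r_{\rm TMI}-\beta\Delta_{\rm KL}]=\alpha I-\beta\,\mathrm{KL}(P_M\|P_B)+(\alpha+\beta)\,\mathrm{KL}(P_M\|\bar P).$$

The first two terms on the right are the intended objective, and the third is a bonus for disagreement between the mixtures. In particular, the reward is an unbiased estimate of $I$ exactly when $P_M=\bar P$.

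**Definition.** Skills are *token-consistent* if $\bar P=P_B$, *trajectory-consistent* if $P_M=P_B$, and *doubly consistent* if both hold. They are *$\gamma$-gentle* if $|\pi_z(y\mid h)-p(y\mid h)|\le\gamma\,p(y\mid h)$ at every prefix the base model can reach.

Trajectory consistency is Assumption 1 of [1]. Doubly consistent skills satisfy that assumption, pay zero penalty on every trajectory, and have $R=I$.

### 3.2 A local criterion

Let $w_z(h)=P_z(h)/(kP_M(h))$ be the posterior over skills. The next-token law of $P_M$ is $\sum_zw_z\pi_z$. By induction on prefix length, skills are doubly consistent exactly when, at every reachable prefix,
$$\pi_z(y\mid h)=p(y\mid h)\bigl(1+e_z(h,y)\bigr),\qquad \sum_ze_z=0,\qquad \sum_zw_z(h)\,e_z=0. \tag{1}$$
Any perturbations with $e_z\ge-1$ and $\mathbb E_{y\sim p}e_z=0$ define valid skills. Under (1), the posterior updates as
$$w_z(hy)=w_z(h)\bigl(1+e_z(h,y)\bigr), \tag{2}$$
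and it is a martingale under $P_B$.

### 3.3 The median rule

The following rule uses only the current posterior and the base model's next-token probabilities.

> **Algorithm 1: the median rule** ($k\ge3$, $0<\gamma\le1$). At each prefix $h$:
>
> 1. List the tokens in a fixed order and find the first one at which the cumulative probability exceeds $1/2$. Let $A$ be the more probable of two sets: the tokens before it and the tokens after it. Put $q=p(A\mid h)\le1/2$.
> 2. Set $\xi(y)=1$ on $A$ and $\xi(y)=-q/(1-q)$ off $A$.
> 3. Sort the skills by decreasing posterior and form $\lfloor k/3\rfloor$ consecutive triples from the top.
> 4. For a triple with $w_i\ge w_j\ge w_l$, choose $\theta\in[0,1]$ with $w_j=\theta w_i+(1-\theta)w_l$. Set $(u_i,u_j,u_l)=(-\theta,\,1,\,\theta-1)$. Leftover skills get $u_z=0$.
> 5. Use $e_z(h,y)=\gamma u_z\xi(y)$.

The vector $u$ is orthogonal to both $\mathbf 1$ and $w$, so (1) holds. Also $\mathbb E_p\xi=0$ and $|\xi|\le1$, so the skills are valid and $\gamma$-gentle.

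## 4 Theoretical Connection Between the Two Mixtures

All proofs are in Appendix A.

### 4.1 Three or more skills

We measure the randomness available along a response by
$$S(\tau)=\sum_{t=1}^T\bigl(1-\max_yp(y\mid y_{<t})\bigr).$$

**Theorem 1 (full information).** Let $k\ge3$ and $0<\gamma\le1$. For every base model, the median rule gives $\gamma$-gentle, doubly consistent skills such that, for all $s\ge0$,
$$R=I\ \ge\ \log k-P_B(S<s)\log k-2\sqrt k\,e^{-\gamma^2s/96}.$$

Thus randomness of order $\gamma^{-2}\log(k/\varepsilon)$ brings $I$ within $\varepsilon$ of its maximum. For $\gamma\le1/2$ and small $\varepsilon$, this order is necessary even when the base model emits fair bits (Appendix A.2).

Distinguishable skills need not improve `pass@k`, so we treat usefulness separately. Trajectory consistency gives $\sum_za_z=ka$, and hence
$$\text{pass@}k_M\le\min(1,ka). \tag{3}$$
If trajectory consistency is the only constraint, (3) is attained by giving one skill as much of the correct mass as possible.

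Let $v(h)=P_B(Y=1\mid h)$. Call a prefix *$\eta$-pivotal* if some possible next token changes $v$ by more than $\eta$. Call the task *$(\eta,\zeta)$-gradual* if a base trajectory meets an $\eta$-pivotal prefix with probability at most $\zeta$.

**Theorem 2 (nearly optimal `pass@k`).** Let $k\ge3$ and $0<\eta\le1$. Every $(\eta,\zeta)$-gradual task admits doubly consistent skills with
$$\text{pass@}k_M\ \ge\ \min(1,ka)-6k^{3/2}\eta\sqrt{\log(2/\eta)}-\frac{k\zeta}{4}.$$

The construction makes the posterior of one skill follow $v$, while two other skills restore (1). At some posteriors this is impossible. We show that the posterior then moves quickly in another direction, which a bounded martingale cannot do for long.

### 4.2 Two skills

For $u\ge0$, put $i(u)=u\tanh u-\log\cosh u$. Define $\Psi:[0,\log2)\to[0,\infty)$ by $\Psi(i(u))=\frac12u\tanh u$.

**Theorem 3 (two skills).** Let $k=2$.

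(a) For doubly consistent skills, the posterior changes at most once along any trajectory. The gain on an $(\eta,\zeta)$-gradual task is at most $(\eta+\zeta)^2$. If the skills are also $\gamma$-gentle, then $I\le\gamma^2$.

(b) For token-consistent, $\gamma$-gentle skills with $\gamma<1$,
$$R\ge(1-\gamma)^2\,\Psi(I).$$
Here $\Psi(I)\ge I+I^2/3$, and $\Psi(I)\to\infty$ as $I\to\log2$. As $\gamma\to0$, the function $\Psi$ cannot be improved at any value of $I$.

With two gentle skills, the bias $R-I$ must therefore diverge as the skills become distinguishable. With three, Theorem 1 makes the bias exactly zero.

### 4.3 The largest possible disagreement

Let $c_k=\log\frac{k}{k-1}$.

**Theorem 4 (sharp distance bound).** For any $k\ge2$ skills and any $T$,
$$\mathrm{TV}(P_M,\bar P)\le I/c_k.$$
For every $\delta\in[0,1]$ and every $T$, there are skills with
$$I=\delta c_k,\qquad R=TI,\qquad \mathrm{TV}(P_M,\bar P)=\delta\bigl(1-(1-1/k)^{T-1}\bigr).$$

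Pinsker's inequality and Proposition 1 give only $\sqrt{(T-1)I/2}$. Theorem 4 removes the length and is linear in $I$. It shows that token consistency enforces Assumption 1 of [1] approximately when $I$ is small compared with $1/k$.

At $I=c_k$, about $0.22$ nats for five skills, this protection is gone. In our example with $\delta=1$, the penalty is zero, the reward is $Tc_k$, and the base accuracy tends to one as $T$ grows. Yet every skill always fails.

### 4.4 Agreement from every prefix

Assumption 1 of [1] is stated for all prompts. If prompts may end in a partial response, which the skills read as ordinary context, it becomes the following stronger condition. Call skills *restart-consistent* if $\frac1k\sum_zP_z(\cdot\mid h)=P_B(\cdot\mid h)$ for every reachable prefix $h$, where each law describes the continuation of $h$. This implies double consistency.

**Theorem 5 (at most $k-1$ tokens).** Suppose the skills are restart-consistent and $\pi_z(y\mid h)>0$ whenever $p(y\mid h)>0$. Along any trajectory in the support of $P_B$, there are at most $k-1$ positions at which some skill gives the realized token a probability different from the base model's. The number $k-1$ is attained. On an $(\eta,\zeta)$-gradual task, the gain is at most $2k^4(\eta+\zeta)^2$.

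Theorem 2 therefore cannot be extended to restart-consistent softmax skills.

## 5 Two Solvable Environments

### 5.1 Majority

The base model emits an odd number $T$ of fair bits, and the verifier accepts if most are ones. Then $a=1/2$.

If $n\ge1$ bits remain after the next one, that next bit changes $v$ by at most $1/(2\sqrt n)$. The vote is undecided $m$ bits before the end with probability at most $(m+1)/\sqrt{T-m}$. Taking $m\approx T^{1/3}$ makes the task gradual with $\eta,\zeta=O(T^{-1/6})$.

As $T\to\infty$, three doubly consistent skills raise `pass@3` from $7/8$ to $1$. Two doubly consistent skills leave `pass@2` at $3/4$, although trajectory consistency alone would allow $1$.

### 5.2 Error-free derivations

The base model emits $T$ binary tokens, each independently an error with probability $\epsilon$, where $0<k\epsilon\le1/2$. The verifier accepts if there is no error, so $a=(1-\epsilon)^T$. This task is not gradual, since one error decides it. We also consider adding a *preamble*: random text of fixed length that comes first, is independent of the errors, and is ignored by the verifier.

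**Theorem 6 (the price of agreement).** Let $k\ge3$.

(a) Token consistency alone permits $\text{pass@}k_M=1$. Trajectory consistency alone permits it exactly when $a\ge1/k$.

(b) Without a preamble, all doubly consistent skills have gain at most $k^3\log^2(1/a)/T$.

(c) There is a preamble for which doubly consistent skills can attain $\text{pass@}k_M=1$ if and only if
$$a\ge\frac{1-\epsilon}{k-1}.$$
In that case a single uniform token with $k-1$ values suffices.

For fixed $a$ and long derivations, the two conditions together eliminate the gain. One irrelevant token at the start restores perfect `pass@k`, with the threshold moved from $1/k$ to essentially $1/(k-1)$. The position of that token matters. Part (b) remains true if irrelevant random text is appended at the end, even though Theorem 1 then allows MI arbitrarily close to $\log k$.

## 6 Conclusion

The mixture in UpSkill's reward and the mixture in its theory can both equal the base model. With at least three skills, this is compatible with nearly maximal MI on sufficiently random base models and with nearly optimal `pass@k` on gradual tasks. When the mixtures differ, their distance is at most $I/\log\frac{k}{k-1}$.

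**Limitations.** We analyze the reward and penalty as defined in [1], and we report no experiments. Our constructions establish existence, and the one in Theorem 2 uses the value function $v$. We do not claim that training finds these skills; by Proposition 1, the token-level objective rewards departures from agreement. We have not determined the best doubly consistent `pass@k` for general non-gradual tasks, or whether Theorem 5 holds without positivity.

## Appendix A. Derivation of the Theoretical Results

For doubly consistent skills, expectations are under $P_B=P_M$. We write $w_t,v_t$ for the values after $t$ tokens and $\Delta$ for a one-token increment.

### A.1 Proof of Proposition 1 and two preliminary facts

Both identities follow by taking expectations in
$$r_{\rm TMI}=\log\frac{P_z}{P_M}+\log\frac{P_M}{\bar P},\qquad \Delta_{\rm KL}=\log\frac{P_M}{P_B}-\log\frac{P_M}{\bar P}.$$
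The first gives $R\ge I$.

At a prefix with posterior $w$, let $\pi_w=\sum_zw_z\pi_z$. The expected reward for the next token is
$$\sum_zw_z\mathrm{KL}(\pi_z\|\pi_w)+\mathrm{KL}(\pi_w\|\bar\pi).$$
By data processing, the last term is at most $\mathrm{KL}(w\|\mathrm{Unif})$. After averaging over prefixes, token $t$ contributes at most
$$I(z;y_t\mid y_{<t})+I(z;y_{<t})=I(z;y_{\le t})\le I.$$
Summing over $t$ gives $R\le TI$. ∎

Put $d_z=a_z-a$. For doubly consistent skills, $P_z=kw_{z,T}P_B$, and both $w$ and $v$ are martingales. Hence
$$a_z=k\,\mathbb E[w_{z,T}Y],\qquad d_z=k\sum_t\mathbb E[\Delta w_{z,t}\,\Delta v_t]. \tag{4}$$
Next, since $\sum_zd_z=0$, the function $\phi(x)=\prod_z(1-a-xd_z)$ has $\phi'(0)=0$. Its factors lie in $[0,1]$ for $x\in[0,1]$, so $|\phi''|\le(\sum_z|d_z|)^2$ there. Therefore
$$\text{gain}=\phi(0)-\phi(1)\le\tfrac12\Bigl(\sum_z|d_z|\Bigr)^2. \tag{5}$$

### A.2 Proof of Theorem 1

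Fix a prefix and put $m=1-\max_yp(y\mid h)$. The two sets in step 1 have total probability at least $m$, so $q\ge m/2$. Thus
$$\mathbb E_p\xi^2=\frac{q}{1-q}\ge\frac m2.$$

Consider the potential $\Phi(w)=\sum_z\sqrt{w_z}-1\ge0$. The medians of the triples have ranks $2,5,8,\dots$. Assign each rank other than the first to the last median at or before it. Each median receives at most four ranks, none with a larger weight than its own. Since $u_z=1$ at each median and the largest weight is at most one,
$$\sum_z\sqrt{w_z}\,u_z^2\ge\tfrac14\Phi(w).$$
For $|x|\le1$,
$$1+\frac x2-\sqrt{1+x}=\frac{x^2}{2(1+\sqrt{1+x})^2}\ge\frac{x^2}{12}.$$
Applying this to the update (2) gives
$$\mathbb E[\Phi(w(hy))\mid h]\le\Phi(w)-\frac{\gamma^2}{12}\cdot\frac m2\cdot\frac{\Phi(w)}4\le e^{-\gamma^2m/96}\,\Phi(w).$$
The quantity $m$ is determined by $h$, so iteration yields
$$\mathbb E\bigl[\Phi(w_T)\,e^{\gamma^2S/96}\bigr]\le\sqrt k-1.$$

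By Jensen's inequality, the entropy of $w$ satisfies $H(w)\le2\log\sum_z\sqrt{w_z}\le2\Phi(w)$. Now $\log k-I=\mathbb EH(w_T)$. Bound $H(w_T)$ by $\log k$ on $\{S<s\}$ and by $2\Phi(w_T)$ elsewhere. This proves the theorem. ∎

**Optimality of the order.** For $T$ fair bits, $S=T/2$. Take any $\gamma$-gentle skills. Bounding each token's KL divergence by its $\chi^2$ divergence gives
$$I\le\frac1k\sum_z\mathrm{KL}(P_z\|P_B)\le\gamma^2T.$$
At each prefix, two skills have Bhattacharyya coefficient at least
$$1-\tfrac12\bigl(\sqrt{1+\gamma}-\sqrt{1-\gamma}\bigr)^2=\sqrt{1-\gamma^2}.$$
Their trajectory laws therefore have coefficient at least $(1-\gamma^2)^{T/2}$. Cauchy–Schwarz then gives $\sum_\tau\min(P_z,P_{z'})\ge\frac12(1-\gamma^2)^T$. Grouping the skills into $\lfloor k/2\rfloor$ disjoint pairs, we obtain
$$\log k-I\ge\mathbb E_{P_M}[1-\max_zw_{z,T}]\ge\tfrac16(1-\gamma^2)^T.$$
For $\gamma\le1/2$ and small $\varepsilon$, these two bounds force $T=\Omega(\gamma^{-2}\log(k/\varepsilon))$ whenever $I\ge\log k-\varepsilon$.

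### A.3 Proof of Theorem 2

**Construction.** Put $\delta=2\eta$ and $b=\delta/k$. Let $\sigma$ be the first time at which the response ends, the prefix is $\eta$-pivotal, or $w_1\notin[\delta,1-\delta]$. From time $\sigma$ onward, all skills follow the base model.

Before $\sigma$, let $j$ have the largest posterior among skills $2,\dots,k$, so that $w_j\ge b$. Pick any $l\notin\{1,j\}$. Two homogeneous equations in three unknowns have a nonzero solution, so there is a vector $u$ supported on $\{1,j,l\}$ with
$$u\perp\mathbf1,\qquad u\perp w,\qquad \|u\|_\infty=1,\qquad u_1\ge0.$$
With the convention $1/0=\infty$, set
$$\lambda=\min\Bigl\{\frac1\eta,\frac1{w_1u_1}\Bigr\},\qquad e_z(h,y)=\lambda u_z\bigl(v(hy)-v(h)\bigr).$$
These perturbations have mean zero, are bounded by one, and satisfy (1).

**Tracking error.** By (2), $\Delta w_1=\theta\,\Delta v$, where $\theta=\lambda w_1u_1\in[0,1]$. Hence
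$$M_t=v_{t\wedge\sigma}-w_{1,t\wedge\sigma}-(a-1/k)$$
is a martingale started at zero, with increments $(1-\theta)\Delta v$ before $\sigma$.

Suppose $\theta<1$. Then $\lambda=1/\eta$ and $u_1<\eta/w_1\le1/2$. So either $|u_j|=1$, or $|u_l|=1$ and $|u_j|=|u_l+u_1|\ge1/2$. In both cases $|\Delta v|\le2\eta|e_j|$. At every step, therefore,
$$(\Delta M)^2\le4\eta^2\sum_{z\ge2}e_z^2\,\mathbf1\{w_z\ge b\}, \tag{6}$$
where $w$ is the posterior before the step.

For $|e|\le1$ and $x\ge0$, Taylor's theorem gives
$$\log\bigl(x(1+e)+b\bigr)\le\log(x+b)+\frac{xe}{x+b}-\frac{x^2e^2}{2(2x+b)^2}.$$
When $x\ge b$, the subtracted term is at least $e^2/18$. Apply this with $x=w_z$, take expectations and sum over time. The linear terms vanish, and $\log(w_z+b)$ starts at $\log(1/k+b)$ and ends at or above $\log b$. Thus
$$\mathbb E\sum_te_z^2\,\mathbf1\{w_z\ge b\}\le18\log(1+1/\delta).$$
By (6) and the orthogonality of martingale increments,
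$$\mathbb EM_\sigma^2\le72k\eta^2\log(1+1/\delta). \tag{7}$$

**Success probability.** By (4), $a_1=k\,\mathbb E[w_{1,\sigma}v_\sigma]$. For $x,v\in[0,1]$,
$$\min(x,v)-xv=\min(x,v)\bigl(1-\max(x,v)\bigr)\le x(1-x),$$
and the left side vanishes if $v\in\{0,1\}$. Evaluate it at $(w_{1,\sigma},v_\sigma)$. It is zero if the response has ended, and at most $\delta$ if $w_1$ has left $[\delta,1-\delta]$. The remaining case has probability at most $\zeta$, and there it is at most $1/4$. Moreover,
$$\mathbb E\min(w_{1,\sigma},v_\sigma)=a-\mathbb E(a-1/k+M_\sigma)^+\ge\min(a,1/k)-\tfrac12\mathbb E|M_\sigma|.$$
Combining these bounds with (7) gives
$$a_1\ge\min(1,ka)-k\Bigl(2\eta+\frac\zeta4+\eta\sqrt{18k\log\bigl(1+\tfrac1{2\eta}\bigr)}\Bigr).$$
Finally, use $\text{pass@}k_M\ge a_1$, $\ 1+\frac1{2\eta}\le\frac2\eta$, $\ 2\le1.4\sqrt{k\log(2/\eta)}$ and $1.4+\sqrt{18}<6$. ∎

### A.4 Proof of Theorem 3

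**(a)** Condition (1) reads $e_2=-e_1$ and $(w_1-w_2)e_1=0$. Once the posterior leaves $(\frac12,\frac12)$, all later perturbations vanish.

The single change has $|2\Delta w_1|\le1$. By (4), $|d_1|\le\mathbb E\max_t|\Delta v_t|\le\eta+\zeta$, and the gain equals $d_1^2$. For gentle skills, the final posterior has $|w_1-w_2|\le\gamma$, so $\mathrm{KL}(w_T\|\mathrm{Unif})\le\gamma^2$. Averaging gives $I\le\gamma^2$.

**(b)** Write $\pi_1=p(1+e)$ and $\pi_2=p(1-e)$. Define
$$f(e)=(1+e)\log(1+e)-e,\qquad g(e)=(1+e)\log\frac{1+e}{1-e}-2e.$$
Then $\mathrm{KL}(\pi_1\|p)=\mathbb E_pf(e)$ and $\mathrm{KL}(\pi_1\|\pi_2)=\mathbb E_pg(e)$. Both functions vanish to first order at zero, and $f''(e)=\frac14(1-e)^2g''(e)$. On $[-\gamma,\gamma]$ it follows that
$$\tfrac14(1-\gamma)^2g\le f\le\tfrac14(1+\gamma)^2g.$$
Let $J=\mathrm{KL}(P_1\|P_2)+\mathrm{KL}(P_2\|P_1)$. Since $R=\frac12\sum_z\mathrm{KL}(P_z\|P_B)$, the chain rule for each skill gives
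$$(1-\gamma)^2J/8\le R\le(1+\gamma)^2J/8. \tag{8}$$

Put $U=\frac12|\log(P_1(\tau)/P_2(\tau))|$, so that $|w_{1,T}-w_{2,T}|=\tanh U$. Direct substitution gives
$$I=\mathbb E_{P_M}i(U),\qquad J/8=\mathbb E_{P_M}\Psi(i(U)).$$
We have $i'(u)=u\operatorname{sech}^2u$, so $i$ increases from $0$ to $\log2$ and $i(u)\le u^2/2$. Also
$$\Psi'(i(u))=\frac12+\frac{\sinh2u}{4u}\ge1+\frac{u^2}3\ge1+\frac23\,i(u).$$
This derivative increases with $u$, so $\Psi$ is convex. Jensen's inequality and (8) give $R\ge(1-\gamma)^2\Psi(I)$. Integrating the last display gives $\Psi(I)\ge I+I^2/3$. The divergence at $\log2$ follows from $u\tanh u\to\infty$.

For sharpness, fix $u>0$, let the base model emit fair bits, and put $\gamma=\tanh(u/n)$. Take $e=\pm\gamma$ according to the bit, until $\frac12\log(P_1/P_2)$ reaches $\pm u$, and take $e=0$ afterwards. This log-ratio moves in steps of $\pm u/n$ and reaches $\pm u$ almost surely. As $T\to\infty$, we get $I\to i(u)$ and, by (8), $\limsup R\le(1+\gamma)^2\Psi(i(u))$. Let $n\to\infty$. ∎

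### A.5 Proof of Theorem 4

We need an inequality between entropy and the geometric mean. For $k=2$ it is the classical bound of binary entropy, in bits, by $2\sqrt{w(1-w)}$.

**Lemma 1.** If $x_z\ge0$ and $\sum_zx_z=k$, then
$$F(x):=\frac1k\sum_zx_z\log x_z+c_k\prod_zx_z^{1/k}\ \ge\ c_k.$$

*Proof.* Let $x$ minimize $F$, and write $c=c_k$ and $g=\prod_zx_z^{1/k}$. If some coordinate is zero, then $H(x/k)\le\log(k-1)$, and the first term of $F$ is already at least $c$.

Otherwise, the Lagrange condition says that $\log x_z+cg/x_z$ does not depend on $z$. Averaging with weights $x_z/k$ identifies the common value:
$$\log x_z+cg/x_z=F(x)\quad\text{for all }z. \tag{9}$$
If all coordinates are equal, then $F=c$. If not, they take exactly two values $s<cg<y$, because $t\mapsto\log t+cg/t$ strictly decreases up to $cg$ and strictly increases afterwards.

Only one coordinate can equal $s$. Indeed, replacing two such coordinates by $s+t$ and $s-t$ gives a second derivative of $\frac2{ks}(1-cg/s)<0$ at $t=0$, which contradicts minimality.

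Put $\theta=s/y\in(0,1)$. Then $y=k/(k-1+\theta)$ and $g=y\theta^{1/k}$. Applying (9) to $y$ gives
$$F(x)-c=c\,\theta^{1/k}-\log(1+r),\qquad r=\frac\theta{k-1}\le1.$$
The derivative of $\log\log(1+r)$ with respect to $\log\theta$ is
$$\frac r{(1+r)\log(1+r)}\ge\frac1{1+r}\ge\frac1k.$$
Hence $\theta^{-1/k}\log(1+r)$ is nondecreasing in $\theta$. It equals $c$ at $\theta=1$, so $F(x)\ge c$. ∎

Let $G(\tau)=\prod_zP_z(\tau)^{1/k}$. The AM–GM inequality gives $P_M\ge G$. Applied at each token, it also gives $\bar P\ge G$. Lemma 1 with $x=kw_T$ then yields
$$\mathrm{TV}(P_M,\bar P)\le1-\sum_\tau G(\tau)=\mathbb E_{P_M}\Bigl[1-\prod_z(kw_{z,T})^{1/k}\Bigr]\le\frac{\mathbb E_{P_M}\mathrm{KL}(w_T\|\mathrm{Unif})}{c_k}=\frac I{c_k}.$$

**The extremal example.** With probability $1-\delta$, skill $z$ starts with token $0$. Otherwise it starts with a uniform element of $\{1,\dots,k\}\setminus\{z\}$. At a prefix that begins with $j\ge1$, skill $j$ emits $1$ and all other skills emit $0$. At a prefix that begins with $0$, all skills emit $0$.

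A first token $j\ge1$ excludes exactly one skill, and later tokens reveal nothing more, so $I=\delta c_k$. On such a trajectory each of the $T$ tokens earns reward $c_k$, so $R=TI$. Under $P_M$, every token after the first is $0$. Under $\bar P$, given a first token $j\ge1$, each later token is $1$ with probability $1/k$. This gives the stated distance.

For the claim in Section 4.3, take $\delta=1$ and $P_B=\bar P$, and let the verifier accept when a $1$ appears after the first position. ∎

### A.6 Proof of Theorem 5

We use a rank argument in the style of lower bounds for pairwise independent sample spaces [15].

Fix a trajectory, and let $e_{z,t}>-1$ be the perturbation of its $t$-th token. Restart consistency gives
$$\frac1k\sum_z\prod_{s<i\le t}(1+e_{z,i})=1\qquad(0\le s\le t\le T). \tag{10}$$
Let $t_1<\dots<t_m$ be the positions with a nonzero perturbation vector. For $0\le i,j\le m$, define
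$$L_{j,z}=\prod_{n\le j}(1+e_{z,t_n}),\qquad A_{ij}=\frac1k\sum_z\frac{L_{j,z}}{L_{i,z}}.$$
The matrix $A$ is a sum of $k$ matrices of rank one. By (10), $A_{ij}=1$ for $i\le j$. By strict Jensen,
$$A_{j,j-1}=\frac1k\sum_z\frac1{1+e_{z,t_j}}>1.$$
Subtract row $0$ from every other row. The last column becomes $(1,0,\dots,0)^\top$. Deleting that column and row $0$ leaves a triangular matrix with nonzero diagonal. Thus $A$ has rank $m+1$, and $m\le k-1$.

To attain the bound, let the base model emit $k-1$ fair bits. At position $t\le k-1$, choose a nonzero $u$ with $\|u\|_\infty\le1/2$ that is orthogonal to the $t$ vectors
$$\Bigl(\prod_{s<i<t}(1+e_{z,i})\Bigr)_{z},\qquad s=0,\dots,t-1.$$
Set $e=\pm u$ according to the bit. Then (10) holds by induction on $t$.

Finally, the posterior changes at most $k-1$ times, each time by at most $2$ in $\ell_1$. By (4), $\sum_z|d_z|\le2k(k-1)(\eta+\zeta)$. The bound on the gain follows from (5). ∎

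### A.7 Proof of Theorem 6

**(a)** For token consistency, let skill $1$ never err, and let the others err with probability $k\epsilon/(k-1)$. For trajectory consistency, necessity is (3). If $a\ge1/k$, take $P_1=P_B(\cdot\mid Y=1)\le kP_B$, and let every other skill have law $(kP_B-P_1)/(k-1)$.

For the remaining parts, let $q_z$ be the error probability of skill $z$ at a given prefix. Condition (1) becomes
$$\sum_zq_z=k\epsilon,\qquad \sum_zw_zq_z=\epsilon. \tag{11}$$

**(b)** At each error-free prefix, $\prod_z(1-q_z)\ge1-k\epsilon$. Multiplying along the unique correct trajectory gives $\prod_za_z\ge(1-k\epsilon)^T$. Since $\log(1-x)\ge-x-x^2$ on $[0,1/2]$ and $\log a\le-T\epsilon$,
$$\sum_z\log a_z\ge k\log a-k^2\epsilon^2T.$$
On the other hand, $\sum_zd_z=0$ and $(\log x)''\le-1$ on $(0,1]$, so
$$\sum_z\log a_z\le k\log a-\tfrac12\sum_zd_z^2.$$
Hence $\sum_zd_z^2\le2k^2\epsilon^2T$. By (5) and Cauchy–Schwarz, the gain is at most $k^3\epsilon^2T\le k^3\log^2(1/a)/T$.

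**(c)** Suppose $\text{pass@}k_M=1$. Then some skill, say skill $1$, always succeeds. Let $\mathcal H$ be the set of prefixes that consist of a preamble followed by $T-1$ correct tokens. At any $h\in\mathcal H$ with $w_1(h)>0$, we have $q_1=0$. So (11) gives $\epsilon\le(1-w_1)k\epsilon$, that is, $w_1\le1-1/k$. Therefore
$$1=P_1(\mathcal H)=k\sum_{h\in\mathcal H}w_1(h)P_B(h)\le(k-1)(1-\epsilon)^{T-1}=\frac{(k-1)a}{1-\epsilon}.$$

Conversely, assume this inequality, and let the preamble be uniform on $\{2,\dots,k\}$. Skill $1$ samples the preamble uniformly, and each skill $z\ge2$ emits $z$. This step satisfies (1). After preamble $j$, the posterior is $w_1=1/k$ and $w_j=1-1/k$.

Choose $l\notin\{1,j\}$, so that $w_l=0$. At each error-free prefix, set
$$q_1=0,\qquad q_j=\epsilon/w_j,\qquad q_l=k\epsilon-q_j,$$
and give all remaining skills error probability zero. After an error, all skills follow the base model.

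These choices satisfy (11). After $t\le T-1$ correct tokens, (2) gives
$$w_1=\frac1{k(1-\epsilon)^t}\le1-\frac1k.$$
So $w_j\ge1/k$, and both $q_j$ and $q_l$ lie in $[0,k\epsilon]$. The skills are therefore valid and doubly consistent, and skill $1$ never errs. ∎
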